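# An Exact Pólya–Gamma Representation of the Softmax and Optimal Quadratic Majorizers, with Applications to Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The binary logistic likelihood is a Gaussian mixture in its logit. This fact yields the best quadratic majorizer, an online Expectation–Maximization (EM) algorithm and a conjugate Gibbs sampler. For the softmax with $K\ge3$ classes, standard methods instead treat one class at a time, approximate the likelihood, or replace EM by Majorization–Minimization (MM) with a fixed curvature.

We give an exact Pólya–Gamma representation of the softmax that is conditionally Gaussian in all logits jointly. It uses at most $2K$ Pólya–Gamma variables on average. Its EM curvature $B^\star$ is optimal among all tangent quadratic majorizers up to a universal constant: at every point, every competing curvature $B$ satisfies $\operatorname{tr}(B^{+}B^\star)\le 8K$. Optimality in the Loewner order is shown to be impossible.

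The representation gives an exact online EM algorithm for softmax-gated mixtures of experts. It also gives a two-block Gibbs sampler for multinomial logistic regression whose Kullback–Leibler error contracts at a rate independent of $K$. Started from the prior, its mixing-time bound depends on $K$ only through $\log\log K$.

## 1 Introduction

### 1.1 Mixture of experts models

A mixture of experts (MoE) model [1] combines $K$ regression or classification models through input-dependent weights, usually a softmax of linear scores. Online EM [2] fits a latent-variable model to a data stream by averaging finitely many sufficient statistics. Revealing the expert label supplies such statistics for Gaussian experts. It does not supply them for the gate, whose log-normalizer couples the parameters with the covariates.

Tran et al. [3] therefore regard softmax-gated MoE as a model without a stochastic EM algorithm. They bound the log-normalizer by a quadratic with fixed curvature and apply incremental stochastic MM. This raises two questions. How tight can a quadratic majorizer of the softmax be? Must one give up latent variables to obtain a good one?

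### 1.2 Majorization–Minimization algorithms and data augmentation

For $K=2$ both questions are settled. The Jaakkola–Jordan bound [4] is the least tangent quadratic majorizer [5]. It is also the EM bound of the Pólya–Gamma augmentation [6–8]. See [9] for a recent account.

For $K\ge3$, Böhning [10] gives a constant curvature, and Jebara and Choromanska [11] and Browne and McNicholas [12] give curvatures that vary with the point. These bounds are not derived from a latent-variable model. Bouchard's bound [13] uses a product of sigmoids with a common threshold and is not tangent.

The augmentations in common use take one of three routes:

- They condition on all classes but one [6, 14].
- They approximate Gumbel errors by normal mixtures [15].
- They replace the softmax by a stick-breaking, logistic-softmax or one-vs-each likelihood [16–18].

We know of no published exact Pólya–Gamma representation of the softmax that is joint in all logits.

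### 1.3 Contributions and practical implications

1. Theorem 1 gives such a representation for every $K$, with an exact sampler for its latent variables.
2. Theorem 2 shows that its EM bound is optimal, up to a universal constant, among all tangent quadratic majorizers at all points simultaneously.
3. Theorem 3 gives a second construction for arbitrary finite log-linear models. Its curvature depends only on the radius of the sufficient statistic.
4. Theorem 4 proves entropy contraction for the resulting Gibbs samplers. Earlier mixing bounds treat binary logit models by conductance [19] and probit models by entropy methods [20].
5. Theorem 5 gives online EM algorithms for both MoE models of [3].

Several ingredients come from earlier work. The common threshold appears in [13]. Treating the rejected rounds of a sampler as latent variables is the idea of [21]. The proof of Theorem 4 combines the shifted chain rule of [22] with displacement convexity, in the spirit of [20]. Curvatures that decrease for rare classes are already available analytically [11, 12]. What is added here is their exact latent-variable realization and the matching converse.

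**Notation.** We write $[K]=\{1,\dots,K\}$, $e_l$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The Loewner order is $\preceq$, the Moore–Penrose inverse is $B^+$, and $x_+=\max(x,0)$. Throughout, $K\ge2$.

**Paper organization.** Section 2 presents the representation. Section 3 states its optimality and convergence properties. Section 4 treats MoE models, and Section 5 concludes. Proofs are in Appendix A, and the standard results they use are stated in Appendix B.

## 2 The Pólya–Gamma representation of the softmax

### 2.1 Primitive majorization problem

For $\eta\in\mathbb R^K$, let
$$Z(\eta)=\sum_{l=1}^Ke^{\eta_l},\qquad A(\eta)=\log Z(\eta),\qquad p_l=\frac{e^{\eta_l}}{Z(\eta)}.$$
A symmetric matrix $B$ is **admissible at $\eta$** if
$$A(\eta+h)\le A(\eta)+p^\top h+\tfrac12h^\top Bh\qquad\text{for all }h\in\mathbb R^K. \tag{1}$$
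It is **centred** if $B\mathbf 1=0$. Minimizing the quadratic form over shifts $h+c\mathbf 1$ replaces any admissible matrix by a centred admissible one that is no larger. A centred admissible matrix is positive definite on $\mathbf 1^\perp$, because it dominates the Hessian $H=\operatorname{diag}(p)-pp^\top$.

Böhning's matrix is $B_0=\Pi/2$. The matrix used in [3], written in the same coordinates, dominates $B_0$.

A **Gaussian augmentation** consists of a measure $\mu$ and measurable maps $a(\zeta)\in\mathbb R^K$ and $\Omega(\zeta)\succeq0$, none depending on $\eta$, such that
$$\frac1{Z(\eta)}=\int \exp\{a^\top\eta-\tfrac12\eta^\top\Omega\eta\}\,\mu(d\zeta)\qquad\text{for all }\eta. \tag{2}$$
The class $y$ and the latent variable $\zeta$ then have joint density
$$\exp\{(e_y+a)^\top\eta-\tfrac12\eta^\top\Omega\eta\}.$$
Given $\eta$ they are independent. The class $y$ has the softmax law, and $\zeta$ has the law $\mu_\eta$ obtained by normalizing the integrand in (2). Expectation under $\mu_\eta$ is written $\mathbb E_\eta$.

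**Lemma 1 (EM bound).** *If $\mathbb E_\eta\|\Omega\|<\infty$, then $\mathbb E_\eta[a]=\mathbb E_\eta[\Omega]\eta-p$ and*
$$\mathrm{KL}(\mu_\eta\|\mu_{\eta+h})=\tfrac12h^\top\mathbb E_\eta[\Omega]h-\{A(\eta+h)-A(\eta)-p^\top h\}. \tag{3}$$
*In particular, the EM curvature $\mathbb E_\eta[\Omega]$ is admissible at $\eta$.*

### 2.2 The representation and its sampling algorithm

For a threshold $t\in\mathbb R$, define
$$u_l=e^{\eta_l-t},\qquad \sigma_l=\frac{u_l}{1+u_l},$$
$$U=\sum_lu_l,\qquad G=\prod_l\frac1{1+u_l},\qquad D=\sum_{k\ne j}u_k\sigma_j,$$
where the last sum is over ordered pairs. Set
$$N(\eta)=\int_{\mathbb R}e^{-t}G^2\,dt,\qquad R(\eta)=2\int_{\mathbb R}D\,G^2\,dt.$$

**Theorem 1 (Exact representation).** *For every $K$ and $\eta$, we have $0\le R(\eta)\le\frac12$ and*
$$\frac1{Z(\eta)}=N(\eta)\sum_{r=0}^\infty R(\eta)^r. \tag{4}$$
*Consequently,*
$$\frac1{Z(\eta)}=\sum_{r\ge0}2^r\sum_{\substack{k_i\ne j_i\\1\le i\le r}}\int_{\mathbb R^{r+1}}e^{-t_0}\prod_{i=0}^r\prod_{l=1}^K2^{-b_{il}}\,\mathbb E\Big[e^{\kappa_{il}(\eta_l-t_i)-\omega_{il}(\eta_l-t_i)^2/2}\Big]\,dt_0\cdots dt_r. \tag{5}$$
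*Here $\omega_{il}\sim\mathrm{PG}(b_{il},0)$, $b_{0l}=2$, $\kappa_{0l}=-1$, and for $i\ge1$,*
$$b_{il}=2+\mathbb 1\{l=j_i\},\qquad \kappa_{il}=\mathbb 1\{l\in\{k_i,j_i\}\}-b_{il}/2.$$
*This is a Gaussian augmentation with*
$$a_l=\sum_{i=0}^r(\kappa_{il}+\omega_{il}t_i),\qquad \Omega=\operatorname{diag}\Big(\sum_{i=0}^r\omega_{il}\Big)_{l\in[K]}.$$
*Algorithm 1 samples exactly from $\mu_\eta$. It uses at most two rounds and $2K$ Pólya–Gamma variables on average.*

**Algorithm 1 (Sampling the latent variables).** Start with $r=0$.

1. Add independent standard logistic noise to every coordinate of two copies of $\eta$. Let $t$ be the larger of the maximum of the first copy and the second largest entry of the second copy.
2. With probability $U/(U+2D)$, evaluated at $t$, set $t_0=t$ and go to step 4.
3. Otherwise increase $r$ by one and set $t_r=t$. Draw $j_r$ with weights $\sigma_j(U-u_j)$, then $k_r\ne j_r$ with weights $u_k$. Return to step 1.
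4. Draw $\omega_{il}\sim\mathrm{PG}(b_{il},\eta_l-t_i)$ independently for $0\le i\le r$ and $l\in[K]$.

Each round costs $O(K)$ operations. We call this the **diagonal augmentation**. Its EM curvature is $W=\operatorname{diag}(w)$, where
$$w_l(\eta)=\frac1{1-R}\int_{\mathbb R}\{2U+4D+2\sigma_l(U-u_l)\}\,G^2\,\lambda(\eta_l-t)\,dt \tag{6}$$
and $\lambda(\psi)=\tanh(\psi/2)/(2\psi)$, with $\lambda(0)=1/4$. The E-step therefore requires only one-dimensional integrals, whatever the value of $K$.

The integrals over the $t_i$ in (5) are Gaussian. Performing them gives the **collapsed augmentation**, with
$$\Omega=\sum_{i=0}^r\Big\{\operatorname{diag}(\omega_i)-\frac{\omega_i\omega_i^\top}{\mathbf 1^\top\omega_i}\Big\},\qquad \omega_i=(\omega_{il})_{l\in[K]}. \tag{7}$$
Denote its EM curvature by $B^\star(\eta)$. We also use the explicit centred matrix
$$B^\circ(\eta)=W-\frac{ww^\top}{\mathbf 1^\top w}.$$

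## 3 Optimality and convergence properties

### 3.1 Optimality among all quadratic majorizers

With many classes, no curvature is within a constant factor of all its competitors in every direction.

**Proposition 1 (No Loewner optimum).** *Let $B$ be centred and admissible at $\eta=0$. There are a centred admissible $B'$ and a nonconstant vector $h$ such that*
$$h^\top Bh\ge\frac{K}{16\log K}\,h^\top B'h.$$

We therefore compare two curvatures by the sum of their generalized eigenvalues on $\mathbf 1^\perp$. This criterion does not depend on the coordinates or on a reference class. Comparing a curvature with itself gives $K-1$.

**Theorem 2 (Optimal curvature).** *For every $K$ and $\eta$, the matrices $B^\star\preceq B^\circ\preceq W$ are admissible at $\eta$, and*
$$w_l\le\min\Big\{\frac54,\ \frac4{\log(1/p_l)}\Big\}. \tag{8}$$
*Conversely, every centred matrix $B$ admissible at $\eta$ satisfies*
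$$B_{ll}\ge\frac{(1-p_l)^2}{2\log(1/p_l)},\qquad \operatorname{tr}(B^+B^\star)\le\operatorname{tr}(B^+B^\circ)\le8K. \tag{9}$$

The competitor in (9) may be designed for the single point $\eta$ and need not come from latent variables. Even so, it can improve on $B^\star$ by a factor $M$ only on subspaces of $\mathbf 1^\perp$ of dimension at most $8K/M$.

Böhning's matrix has no such property. At $\eta=0$, (8) gives $B_0\succeq\frac18(\log K)B^\star$. For fixed $K$, the ratio $(B_0)_{ll}/B^\star_{ll}$ diverges as $p_l\to0$.

To translate this into convergence rates, consider population multinomial regression with bounded covariates $x$ and $\mathbb E[xx^\top]\succ0$. The local contraction factor of MM with a centred curvature rule $B(\cdot)$ is $1-\rho(B)$, where
$$\rho(B)=\min_{\Gamma\ne0,\ \mathbf 1^\top\Gamma=0}\frac{\mathbb E[(\Gamma x)^\top H\,\Gamma x]}{\mathbb E[(\Gamma x)^\top B\,\Gamma x]}.$$
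Both $H$ and $B$ are evaluated at the optimal logits.

**Corollary 1 (Balanced classes).** *Suppose that $1/(CK)\le p_l\le C/K$ almost surely for all $l$, with $K\ge2C$. Then every centred admissible rule $B$ satisfies $\rho(B)\le4C\log(CK)/K$, while*
$$\rho(B^\star)\ge\rho(B^\circ)\ge\frac{\log(K/C)}{4CK},\qquad \rho(B_0)\le\frac{2C}K.$$

### 3.2 General log-linear models

Let $Z(\theta)=\sum_yc_ye^{v_y^\top\theta}$, where the sum is finite and $c_y>0$. This includes conditional logit models and gates that select a random subset of experts. Definition (2) and Lemma 1 apply with $p$ replaced by $\nabla\log Z$.

**Theorem 3 (Log-linear models).** *Suppose that $(v_y-\bar v)^\top M^{-1}(v_y-\bar v)\le1$ for all $y$, for some vector $\bar v$ and some $M\succ0$. Then $1/Z$ has a Gaussian augmentation with $\mathbb E_\theta[\Omega]\preceq2eM$ for all $\theta$.*

*In particular, if a constant centred matrix $B$ is admissible for the softmax at every point, then some Gaussian augmentation has EM curvature at most $4eB$ everywhere.*

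Neither the dimension nor the number of outcomes enters these constants.

### 3.3 Convergence of the Gibbs sampler

Let $\beta\sim\mathcal N(0,\Sigma_0)$, and observe classes $y_1,\dots,y_n$ with logits $X_1\beta,\dots,X_n\beta$. Write $\pi$ for the posterior. A Gaussian augmentation defines a Markov kernel $P$ in two steps:

1. Draw $\zeta_m\sim\mu_{X_m\beta}$ independently for $m\in[n]$.
2. Draw $\beta\sim\mathcal N\big(Q^{-1}\sum_mX_m^\top(e_{y_m}+a_m),\,Q^{-1}\big)$, where $Q=\Sigma_0^{-1}+\sum_mX_m^\top\Omega_mX_m$.

**Theorem 4 (Entropy contraction).** *Suppose that $\mathbb E_\eta[\Omega]\preceq M$ for all $\eta$, and let*
$$\Lambda=\lambda_{\max}\Big(\Sigma_0^{1/2}\sum_mX_m^\top MX_m\,\Sigma_0^{1/2}\Big).$$
*Then every initial law $\nu$ satisfies*
$$\mathrm{KL}(\nu P\|\pi)\le\frac{\Lambda}{1+\Lambda}\,\mathrm{KL}(\nu\|\pi). \tag{10}$$
*In particular, consider multinomial logistic regression with design matrix $X\in\mathbb R^{n\times d}$ and independent $\mathcal N(0,v)$ coefficients. Started from the prior, the sampler using Algorithm 1 is within $\varepsilon$ of $\pi$ in total variation once the number of iterations is at least*
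$$\Big(1+\frac54v\|X\|_{\rm op}^2\Big)\log\frac{n\log K+v\|X\|_F^2/2}{2\varepsilon^2}. \tag{11}$$

In this last setting, step 2 consists of $K$ independent $d$-dimensional Gaussian draws. All classes can be updated in parallel, and there is no step size or Metropolis correction.

## 4 An application to the softmax-gated MoE models

Consider the conditional density
$$\sum_{k=1}^Kp_k(\eta)\,f_k(y\mid x),\qquad \eta_k=\beta_k^\top x,$$
where $x$ may contain polynomial features as in [3]. Let $\tau_k\propto p_kf_k(y\mid x)$ be the responsibilities.

### 4.1 Gaussian experts for continuous output data

Let $f_k(y\mid x)=\mathcal N(y;\Upsilon_kx,\Sigma_k)$.

**Algorithm 2 (Online EM).** Initialize the running statistics with positive definite second-moment matrices and positive expert masses. For each new pair $(x,y)$ and step size $\gamma\in(0,1)$:

1. Compute $p$, $\tau$ and the weights (6) at the current parameters.
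2. Update the gate statistics by
$$s_k\leftarrow(1-\gamma)s_k+\gamma(\tau_k-p_k+w_k\eta_k)x,\qquad S_k\leftarrow(1-\gamma)S_k+\gamma w_kxx^\top.$$
3. Update the running averages of $\tau_k(1,xx^\top,yx^\top,yy^\top)$ in the same way.
4. Set $\beta_k=S_k^{-1}s_k$, and apply the usual weighted least-squares and covariance updates to the experts.

Under the identifiability constraint $\beta_K=0$, the last gate update is omitted.

### 4.2 Multinomial logistic experts for discrete output data

Let expert $k$ have logits $\eta^{(k)}_q=\upsilon_{kq}^\top x$, probabilities $p^{(k)}$, and weights $w^{(k)}$ given by (6). In step 3, average instead
$$\tau_k\big(\mathbb 1\{y=q\}-p_q^{(k)}+w_q^{(k)}\eta_q^{(k)}\big)x\qquad\text{and}\qquad\tau_kw_q^{(k)}xx^\top.$$
Each $\upsilon_{kq}$ is then obtained from one linear system, as $\beta_k$ is.

**Theorem 5 (Online EM for MoE).** *Both models are marginals of curved exponential families with finite-dimensional sufficient statistics and closed-form M-steps. The recursions above are the online EM algorithms of [2] for these families.*

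### 4.3 Why the binary construction does not extend directly

For two classes, (2) holds with a constant vector $a$ and only the precision random. This is special to $K=2$.

**Proposition 2.** *For $K\ge3$, no Gaussian augmentation has a constant vector $a$.*

An exact representation must therefore mix over locations too. In (5), the thresholds and the geometric number of extra rounds provide this randomness.

## 5 Conclusion and future investigation

The softmax has an exact, jointly conjugate Pólya–Gamma representation of linear size. Its EM bound is optimal among quadratic majorizers in the sense of (9). It provides online EM for softmax-gated MoE and a Gibbs sampler whose contraction rate does not deteriorate with the number of classes.

The optimality holds up to a constant, and for $K=2$ the Jaakkola–Jordan bound remains preferable. The best constant in (9) is open. Theorem 4 covers multinomial regression, and hence the gate given the expert labels, but not the multimodal MoE posterior. Theorem 5 does not remove the stability assumptions in the convergence theorems of [2, 3].

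## Appendix A. Proofs of main results

### A.1 Proof of Lemma 1

Put $\xi=a-\Omega\eta$. By (2),
$$\log\frac{d\mu_{\eta+h}}{d\mu_\eta}=A(\eta+h)-A(\eta)+\xi^\top h-\tfrac12h^\top\Omega h.$$
The likelihood ratio has mean one, and
$$(\xi^\top h)_+\le e^{\xi^\top h-h^\top\Omega h/2}+\tfrac12h^\top\Omega h.$$
Taking $h=\pm e_l$ shows that $\xi$ is integrable. Hence
$$\mathrm{KL}(\mu_\eta\|\mu_{\eta+h})=A(\eta)-A(\eta+h)-\mathbb E_\eta[\xi]^\top h+\tfrac12h^\top\mathbb E_\eta[\Omega]h.$$
This smooth function of $h$ is nonnegative and vanishes at $h=0$. Its gradient therefore vanishes there, which gives $\mathbb E_\eta[\xi]=-p$. All the claims follow. ∎

### A.2 Proof of Theorem 1

**The basic identity.** Define $F(t)=(1+U)G^2$. Since $1+U\le\prod_l(1+u_l)\le e^U$,
$$e^{-U}\le G\le\frac1{1+U},\qquad F\le\frac1{1+U}. \tag{12}$$
Thus $F(-\infty)=0$ and $F(+\infty)=1$.

We have $dU/dt=-U$ and $dG/dt=G\sum_j\sigma_j$. Because $\sigma_j(1+u_j)=u_j$,
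$$(1+U)\sum_j\sigma_j=\sum_j\sigma_j(1+u_j)+\sum_{k\ne j}u_k\sigma_j=U+D.$$
It follows that
$$F'(t)=\{-U+2(U+D)\}G^2=(U+2D)G^2. \tag{13}$$
Integrating (13) and using $U=Ze^{-t}$ gives $1=ZN+R$. The substitution $s=U(t)$ and (12) give
$$1-R=\int_{\mathbb R}UG^2\,dt\ge\int_0^\infty e^{-2s}\,ds=\frac12.$$
Therefore $1/Z=N/(1-R)$, which is (4).

**The Pólya–Gamma form.** The integrand of $N$ is $e^{-t}\prod_l(1+u_l)^{-2}$. The integrand of $R$ is the sum over $k\ne j$ of
$$2u_ku_j(1+u_j)^{-1}\prod_l(1+u_l)^{-2}.$$
Expand $NR^r$ and apply Lemma 2 to each class in each factor. All terms are nonnegative, so Tonelli's theorem gives (5). Expanding the squares identifies $a$ and $\Omega$, and the factors free of $\eta$ are absorbed into $\mu$.

**The latent law.** Normalizing (5) describes $\mu_\eta$ as follows.

- The number $r$ has probabilities $(1-R)R^r$, so $\mathbb E r=R/(1-R)\le1$.
- Given $r$, the rounds are independent. The threshold $t_0$ has density $UG^2/(1-R)$, and each triple $(t_i,k_i,j_i)$ has density $2u_k\sigma_jG^2/R$.
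- Given these variables, the $\omega_{il}$ are independent with laws $\mathrm{PG}(b_{il},\eta_l-t_i)$.

In step 1 of Algorithm 1, all entries of the first copy are at most $t$ with probability $G$. At most one entry of the second copy exceeds $t$ with probability $(1+U)G$. The sampled threshold thus has distribution function $F$.

By (13), a round stops with sub-density $UG^2$. It continues with the pair $(k,j)$ with sub-density $2u_k\sigma_jG^2$. This is the law listed above. Formula (6) follows from this law and the Pólya–Gamma mean.

**The collapsed form.** Let $\bar\eta_i=\omega_i^\top\eta/\mathbf 1^\top\omega_i$. Then
$$\sum_l\omega_{il}(\eta_l-t_i)^2=\sum_l\omega_{il}(\eta_l-\bar\eta_i)^2+(\mathbf 1^\top\omega_i)(t_i-\bar\eta_i)^2.$$
The rest of the exponent in (5) is linear in $(\eta,t_i)$. Integrating over $t_i$ leaves the first quadratic form, a linear form in $\eta$, and a positive constant. This proves (7). ∎

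### A.3 Proof of Theorem 2

**Ordering.** For the collapsed precision (7) and any $c\in\mathbb R$,
$$h^\top\Omega h=\sum_i\min_{c_i}\sum_l\omega_{il}(h_l-c_i)^2\le\sum_l\Big(\sum_i\omega_{il}\Big)(h_l-c)^2.$$
The $\omega_{il}$ have the same law in both augmentations. Taking expectations and minimizing over $c$ gives
$$h^\top B^\star h\le\min_c\sum_lw_l(h_l-c)^2=h^\top B^\circ h\le h^\top Wh. \tag{14}$$

**Upper bound.** We have
$$w_l=\mathbb E\sum_{i=0}^rb_{il}\,\lambda(\eta_l-t_i),\qquad \mathbb E\sum_{i=0}^rb_{il}\le2+3\,\mathbb Er\le5.$$
Since $\lambda\le1/4$, we obtain $w_l\le5/4$. Lemma 1 and (14) now give admissibility.

Let $L_l=\log(1/p_l)$ and $s_i=U(t_i)$. Then $L_l=\log s_i-(\eta_l-t_i)$. As $|\psi|\lambda(\psi)\le1/2$,
$$L_l\,\lambda(\eta_l-t_i)\le\tfrac12+\tfrac14(\log s_i)_+.$$
By the latent law and (13), the expected number of the thresholds $t_0,\dots,t_r$ lying below $t$ is $F(t)/(1-R)$. With (12), this gives
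$$\mathbb E\sum_i\mathbb 1\{s_i>s\}\le\frac2{1+s}.$$
Consequently,
$$\mathbb E\sum_i(\log s_i)_+\le\int_1^\infty\frac{2\,ds}{s(1+s)}=2\log2.$$
Using $b_{il}\le3$, we conclude that $L_lw_l\le\frac52+\frac32\log2<4$. This proves (8).

**Converse.** Keeping one term of $Z(\eta+h)$ gives $A(\eta+h)-A(\eta)\ge h_l-L_l$. Hence (1) implies
$$(e_l-p)^\top h-\tfrac12h^\top Bh\le L_l\qquad\text{for all }h.$$
Maximizing over multiples of $e_l$ gives the first inequality in (9). Since $e_l-p\in\mathbf 1^\perp$, maximizing over all $h$ gives
$$(e_l-p)^\top B^+(e_l-p)\le2L_l.$$
The choice $c=p^\top h$ in (14) shows that $B^\circ\preceq\sum_lw_l(e_l-p)(e_l-p)^\top$. Therefore
$$\operatorname{tr}(B^+B^\star)\le\operatorname{tr}(B^+B^\circ)\le\sum_l2L_lw_l\le8K.\qquad∎$$

### A.4 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Let $J$ be a uniformly random subset of $[K]$. Since $B\mathbf 1=0$, (9) gives
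$$\mathbb E[\mathbf 1_J^\top B\mathbf 1_J]=\frac{\operatorname{tr}B}4\ge\frac{K}{32\log K}.$$
Fix a set $J$ attaining at least this value. It is nonempty and proper.

For a vector $h$, let $m_1$ and $m_2$ be its averages on $J$ and $J^c$. Let $h^\perp$ be the residual after subtracting these averages on the respective sets. Define a centred matrix by
$$h^\top B'h=\tfrac12(m_1-m_2)^2+\|h^\perp\|^2.$$
Then
$$\Big(\max_lh_l-\min_lh_l\Big)^2\le\big(|m_1-m_2|+\sqrt2\,\|h^\perp\|\big)^2\le4\,h^\top B'h.$$
By Hoeffding's lemma, $B'$ is admissible. Since $\mathbf 1_J^\top B'\mathbf 1_J=1/2$, the vector $h=\mathbf 1_J$ proves the claim. ∎

**Corollary 1.** The formula $h^\top Hh=\min_c\sum_lp_l(h_l-c)^2$ gives
$$\frac{\Pi}{CK}\preceq H\preceq\frac{C\,\Pi}K.$$
By (8) and (14), $B^\circ\preceq4\Pi/\log(K/C)$. These inequalities give the bounds for $B^\star$, $B^\circ$ and $B_0$.

For a general $B$, take $\Gamma=\Pi e_1z^\top$ with $z\ne0$. By (9), almost surely,
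$$\frac{H_{11}}{B_{11}}\le\frac{2p_1\log(1/p_1)}{1-p_1}\le\frac{4C\log(CK)}K.$$
Multiplying by $B_{11}(z^\top x)^2$ and taking expectations finishes the proof. ∎

### A.5 Proof of Theorem 3

Translating the $v_y$ multiplies $Z$ by the exponential of a linear form. After this translation and a linear change of parameter, we may assume that $M=I$ and $\|v_y\|\le1$.

Let $\delta=1/2$, and let $\varphi$ be the $\mathcal N(0,\delta I)$ density. Define
$$\alpha(Y)=e^{-\delta/2}\sum_y\frac{c_y\exp\{v_y^\top Y-\delta\|v_y\|^2/2\}}{Z(Y-\delta v_y)}.$$
The function $\log Z$ is $1$-Lipschitz. The $y$th summand is therefore $c_ye^{v_y^\top Y}/Z(Y)$ times a factor whose logarithm lies in
$$\big[-\delta\|v_y\|-\tfrac\delta2\|v_y\|^2,\ \delta\|v_y\|-\tfrac\delta2\|v_y\|^2\big]\subseteq\big[-\tfrac{3\delta}2,\tfrac\delta2\big].$$
It follows that $e^{-1}\le\alpha\le1$. Put
$$\tilde N(\theta)=e^{-\delta/2}\int\frac{\varphi(Y-\theta)}{Z(Y)}\,dY,\qquad \tilde R(\theta)=\int\varphi(Y-\theta)\{1-\alpha(Y)\}\,dY.$$
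Completing the square gives
$$e^{v^\top\theta}\varphi(Y-\delta v-\theta)=\varphi(Y-\theta)\,e^{v^\top Y-\delta\|v\|^2/2}.$$
Shifting the integration variable in each summand of $Z\tilde N$ thus yields $Z\tilde N=1-\tilde R\ge e^{-1}$. Hence
$$\frac1Z=\tilde N\sum_{r\ge0}\tilde R^{\,r}.$$

The $r$th term is a nonnegative mixture of products of $r+1$ Gaussian kernels in $\theta$. Its precision is $\Omega=2(r+1)I$, and its probability under $\mu_\theta$ is $(1-\tilde R)\tilde R^{\,r}$. Therefore
$$\mathbb E_\theta[\Omega]=\frac{2I}{1-\tilde R}\preceq2eI.$$

For the softmax, work on $\mathbf 1^\perp$ with $v_l=\Pi e_l$. Letting $p\to(e_k+e_j)/2$ in $H\preceq B$ gives $(v_k-v_j)^\top B^+(v_k-v_j)\le4$. By Jung's theorem, the $v_l$ lie in a ball of squared radius $2$ for the norm defined by $B^+$. The first part applies with $M=2B$. ∎

### A.6 Proof of Theorem 4

A linear change of variable makes $\Sigma_0=I$. Since $A$ is convex, $\pi$ is then $1$-strongly log-concave. We may assume that $\mathrm{KL}(\nu\|\pi)<\infty$.

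Let $\mathcal Q(\beta,\cdot)=\bigotimes_m\mu_{X_m\beta}$ be the latent-variable kernel. The term in braces in (3) is nonnegative, so
$$\mathrm{KL}\big(\mathcal Q(\beta,\cdot)\,\|\,\mathcal Q(\beta',\cdot)\big)\le\frac\Lambda2\|\beta-\beta'\|^2. \tag{15}$$

Let $(\beta,\beta^*)$ be an optimal quadratic coupling of $\nu$ and $\pi$, with cost $\mathcal W^2=\mathbb E\|\beta-\beta^*\|^2$. For $s\in[0,1]$, let $\nu_s$ be the law of $\beta'=(1-s)\beta+s\beta^*$. Given the coupling, draw $\zeta\sim\mathcal Q(\beta,\cdot)$.

Compare the joint law of $(\beta',\zeta)$ with $\pi(d\beta')\mathcal Q(\beta',d\zeta)$. Data processing, the chain rule and convexity of relative entropy give
$$\mathrm{KL}(\nu\mathcal Q\|\pi\mathcal Q)\le\mathrm{KL}(\nu_s\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathcal Q(\beta,\cdot)\,\|\,\mathcal Q(\beta',\cdot)\big).$$
By Lemma 3 and (15), the right-hand side is at most
$$(1-s)\,\mathrm{KL}(\nu\|\pi)-\frac{s(1-s)}2\mathcal W^2+\frac{\Lambda s^2}2\mathcal W^2.$$
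At $s=1/(1+\Lambda)$ the last two terms cancel. The Gaussian step maps $\nu\mathcal Q$ to $\nu P$ and $\pi\mathcal Q$ to $\pi$. Data processing therefore proves (10).

For multinomial regression, $X_m=I_K\otimes x_m^\top$, and (8) allows $M=\frac54I$. Thus $\Lambda=\frac54v\|X\|_{\rm op}^2$. Let $\nu$ be the prior. The marginal likelihood is at most one, so Jensen's inequality gives
$$\mathrm{KL}(\nu\|\pi)\le\sum_m\mathbb E_\nu\big[A(X_m\beta)-(X_m\beta)_{y_m}\big]\le n\log K+\frac v2\|X\|_F^2.$$
Iterating (10) and applying Pinsker's inequality gives (11). ∎

### A.7 Proof of Theorem 5

Take as latent variables the expert label $c$ and the diagonal augmentation $\zeta$ of the gate. By (2), the density
$$\exp\Big\{\sum_k(\mathbb 1\{c=k\}+a_k)\,x^\top\beta_k-\frac12\sum_k\Omega_{kk}(x^\top\beta_k)^2\Big\}\,f_c(y\mid x)$$
has the MoE model as its marginal. Its base measure does not depend on the parameters.

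The gate has sufficient statistics $(\mathbb 1\{c=k\}+a_k)x$ and $\Omega_{kk}xx^\top$. Gaussian experts have sufficient statistics $\mathbb 1\{c=k\}(1,xx^\top,yx^\top,yy^\top)$.

Given $(x,y)$, the label has law $\tau$ and, independently, $\zeta$ has law $\mu_\eta$. Lemma 1 gives $\mathbb E_\eta[a_k]=w_k\eta_k-p_k$. The conditional expectations of the sufficient statistics are therefore those averaged in Algorithm 2.

The gate M-step maximizes $\sum_k(s_k^\top\beta_k-\frac12\beta_k^\top S_k\beta_k)$. Each $S_k$ remains positive definite, so the maximizer is $\beta_k=S_k^{-1}s_k$.

For multinomial experts, also apply (2) to $f_c$. The same calculation, with every statistic multiplied by $\mathbb 1\{c=k\}$, gives the recursion of Section 4.2. ∎

### A.8 Proof of Proposition 2

If $a$ is constant, (2) shows that $e^{a^\top\eta}Z(\eta)=\sum_le^{(e_l+a)^\top\eta}$ is an even function. Distinct exponentials are linearly independent. Hence for each $k$ there is a $j$ with $e_k+e_j=-2a$. The support of $a$ then contains every index and has at most two elements, so $K\le2$. ∎

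## Appendix B. Technical results

**Lemma 2 ([6]).** *For $b>0$, $\alpha,\psi\in\mathbb R$ and $\omega\sim\mathrm{PG}(b,0)$,*
$$\frac{e^{\alpha\psi}}{(1+e^\psi)^b}=2^{-b}e^{(\alpha-b/2)\psi}\,\mathbb E\big[e^{-\omega\psi^2/2}\big].$$
*Tilting the law of $\omega$ by $e^{-\omega\psi^2/2}$ gives $\mathrm{PG}(b,\psi)$, a law on $(0,\infty)$ with mean $b\lambda(\psi)$.*

**Lemma 3 (Displacement convexity; [23, Chapter 5]).** *Let $\pi\propto e^{-V}$ with $\nabla^2V\succeq I$, and let $\mathrm{KL}(\nu\|\pi)<\infty$. The quadratic Wasserstein geodesic $(\nu_s)$ from $\nu$ to $\pi$ satisfies*
$$\mathrm{KL}(\nu_s\|\pi)\le(1-s)\,\mathrm{KL}(\nu\|\pi)-\tfrac12s(1-s)\,\mathcal W_2^2(\nu,\pi).$$

We also use two classical facts. Hoeffding's lemma states that $\log\mathbb Ee^{X-\mathbb EX}\le\ell^2/8$ when $X$ lies in an interval of length $\ell$. Jung's theorem implies that a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$.
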